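# RESTARTED MOMENTUM LARGER THAN ONE AT DEGENERATE MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kizilkale, Chandrasekaran and Gu study a heavy-ball method that discards every step ending uphill. Since this test prevents overshoot, the momentum coefficient $\beta$ no longer has to be below one. We ask what happens when it is larger. At a minimum with singular Hessian and fourth-order growth, every choice $\beta\le1$ can need $\Omega(\varepsilon^{-1/4})$ iterations. We prove that every fixed $\beta$ slightly above one needs only $O(\log^2(1/\varepsilon))$, without convexity, function values or knowledge of the minimum value. Switching between two values of $\beta$ gives $O(\sqrt\kappa\log^2(1/\varepsilon))$, where $\kappa$ is the condition number of the Hessian on its range. Finally we show that this is optimal, in both $\kappa$ and $\varepsilon$, among all deterministic first-order methods on functions with four bounded derivatives, even convex ones.

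**Key words.** Heavy ball, restart, negative friction, fourth-order growth, oracle complexity.

**AMS subject classifications.** 90C25, 90C26, 90C60, 65K05

## 1. Introduction.

In Polyak's heavy-ball method [11], a momentum coefficient $\beta<1$ acts as friction and brings the iterates to rest. A restart test [10] does the same job by deleting the momentum when it points uphill. Kizilkale, Chandrasekaran and Gu [7] combine the two in an algorithm called MAGR, which tests each step before accepting it. Their bound on the progress between restarts [7, Lemma 3.2] improves as $\beta$ grows, and on convex functions the test keeps the algorithm monotone for every $\beta$. This suggests taking $\beta>1$. The analyses of restart that we know stop at $\beta<1$, as in [1, 7, 10], or at $\beta=1$, as in [13].

At first sight negative friction should only amplify oscillations. But it amplifies different directions at different rates. Along a flat direction the velocity grows like $\beta^k$ while the gradient stays nearly constant. Along a stiff direction the velocity and the gradient both oscillate, with amplitude $\beta^{k/2}$. The restart test multiplies gradient by velocity, so it sees both contributions grow like $\beta^k$. If the stiff part dominates, a restart comes early and shrinks that part. If the flat part dominates, it keeps dominating, and the iterates cross a long valley in logarithmically many steps.

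This matters when strong convexity fails, a case also considered in [7]. Suppose that $f$ grows like the fourth power of the distance to its minimizer. For convex $f$, restarted acceleration then needs $O(\varepsilon^{-1/4})$ iterations [12]. Davis, Drusvyatskiy and Jiang [4] found that $O(\log^2(1/\varepsilon))$ gradients suffice locally for smooth $f$; see [3] for a short proof in the convex case. They alternate runs of short gradient steps with a long Polyak step, which requires function values and the minimum value or an estimate of it. The picture of approaching a valley and then moving far along it comes from their work. Kelner et al. [6] analyze accelerated long and short steps for sums of non-interacting strongly convex functions. They also prove a lower bound containing the logarithm of the gap between scales, which is the closest precedent we know for Section 6.

We show that MAGR, unchanged and with two constant parameters, attains the $\log^2(1/\varepsilon)$ bound from gradients alone (Theorem 3.7). A variant replaces the factor $\kappa$ incurred by plain gradient steps with $\sqrt\kappa$ (Theorem 4.1). Both results extend to the non-isolated minimizers treated in [4] (Theorem 5.1). We then prove that neither $\sqrt\kappa$ nor the second logarithm can be removed from the worst case (Theorem 6.3).

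## 2. The Algorithm.

Norms of derivatives are operator norms.

**Definition 2.1.** *The class $\mathcal F(\lambda,L,\nu,M,r)$, with $M\ge\nu$, consists of the differentiable functions $f:\mathbb R^n\to\mathbb R$, for any $n$, that are $C^4$ on a ball $B$ of radius $r$ about a point $x^*$ and satisfy the following, with $f^*=f(x^*)$.*

- (A1) *Each eigenvalue of $H=\nabla^2f(x^*)$ is zero or lies in $[\lambda,L]$.*
- (A2) *$\|D^3f(x^*)\|\le\sqrt{\lambda M}$, and $\|D^4f\|\le M$ on $B$.*
- (A3) *$f(x)-f^*\ge\nu\|x-x^*\|^4$ and $\|\nabla f(x)\|^4\ge\nu(f(x)-f^*)^3$ on $B$.*

*We write $\kappa=L/\lambda$ and $K=M/\nu$.*

For a $C^4$ function, (A1) and (A2) only name constants. The gradient inequality in (A3) follows from the growth inequality if $f$ is convex, because then $f(x)-f^*\le\|\nabla f(x)\|\|x-x^*\|$. For nonconvex $f$ it follows on a smaller ball, as shown in Section 5.

Algorithm 1 is MAGR [7, Algorithm 1] with constant parameters. We group its iterations into *epochs*, the runs between restarts.

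**Algorithm 1** MAGR

```
Choose x
repeat                                       (one epoch)
  x_0 = x,   x_1 = x_0 − α∇f(x_0)
  for k ≥ 1 do
    x_{k+1} = x_k + β(x_k − x_{k−1}) − α∇f(x_k)
    if ∇f(x_{k+1})^T (x_{k+1} − x_k) > 0 then
      T = k,   x = x_T,   end the epoch
```

The points $x_1,\dots,x_T$ are *accepted*, and $x_{T+1}$ is discarded. We write $x^{(0)}$ for the initial point and $x^{(N)}$ for the $N$th accepted point overall. Each accepted point costs at most two gradients. Throughout, $\alpha=1/(4L)$.

### 2.1. An example.

Let $f(x)=x^4/4$ and $x^{(0)}=a>0$. Allow any momentum coefficients in $[0,1]$ and any restart times. While the iterates remain in $[a/2,a]$, the $k$th step goes left by at most $k\alpha a^3$. Hence $x^{(N)}\ge a/2$ for $N\le1/(a\sqrt{2\alpha})$. Taking $a$ of order $\varepsilon^{1/4}$ shows that accuracy $\varepsilon$ can require $\Omega(\varepsilon^{-1/4})$ iterations.

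For fixed $\beta\in[0,1)$ more is true. Put $b=2\alpha/(1-\beta)$ and take $a$ so small that $(1-ba^2)^3\ge(1+\beta)/2$. If $0<x_k\le a$ and $0\le x_{k-1}-x_k\le bx_k^3$, then
$$0<x_k-x_{k+1}\le\tfrac{1+\beta}2\,bx_k^3\le bx_{k+1}^3 .$$
By induction there is no restart, and $x_{k+1}^{-2}\le x_k^{-2}+2b$. Thus $f(x_k)\ge\frac14(a^{-2}+2bk)^{-2}$.

On the other hand, $f(x_k)-f(x_{k+1})\ge(x_k-x_{k+1})^2/b$, and $|f'|\ge f$ on $[-1,1]$. These are conditions (12) and (13) of [7]. So the linear rate asserted under those conditions in [7, Theorem 4.5] does not hold as stated.

## 3. Convergence rate of MAGR with $\beta>1$.

Replace $f$ by $\alpha t^{-2}(f(x^*+tx)-f^*)$, where $\alpha\nu t^2=1$. This only rescales the iterates, and it lets us assume
$$x^*=0,\qquad f^*=0,\qquad\alpha=\nu=1,\qquad M=K .$$
With $\omega=1/(2\sqrt\kappa)$, the nonzero eigenvalues of $H$ now lie in $[\omega^2,1/4]$, and $\|D^3f(0)\|\le\omega\sqrt K$. Let $P$ be the orthogonal projection onto $\ker H$ and let $Q=I-P$. We write $H^{-1}$ for the inverse of $H$ on its range, and $\|u\|_H^2=\langle u,Hu\rangle$.

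Fix $0<\delta\le c\,\omega$, where $c\le1/50$ is a small constant depending only on $K$. An epoch with $\beta=1+\delta$ is called *hot*. For use in Section 4 we also allow *cold* epochs, which have $\beta=1-\delta$ and are stopped after at most $\lceil1/\delta\rceil$ steps.

We consider an epoch whose first point satisfies
$$f(x_0)=\rho^4>0,\qquad\|x_0\|\le2\rho. \tag{1}$$
The letter $C$ denotes constants that depend only on $K$, and not on $c$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\rho\to0$. They may depend on $\delta$ and the parameters of the class, but not on $f$, $n$ or the iteration index. All statements are for $\rho$ sufficiently small in this sense.

Define
$$\Omega(R)=\{x:\|Px\|\le R\rho,\ \|Qx\|\le R\rho^2/\omega\},\qquad E(x)=\nabla^2f(x)-H .$$

**Lemma 3.1.** *Let $R$ depend only on $K$. For $x,x'\in\Omega(R)$,*
$$\|E(x)-E(x')\|\le C\omega\|x-x'\|,\qquad\|E(x)\|\le C\omega\rho,\qquad\|PE(x)P\|\le C\rho^2, \tag{2}$$
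$$\|P\nabla f(x)\|\le C\rho^3,\qquad\|Q\nabla f(x)\|\le C\rho^2/\omega, \tag{3}$$
$$f(x')\le f(x)+\langle\nabla f(x'),x'-x\rangle+C\rho^2\|P(x'-x)\|^2. \tag{4}$$
*Moreover, if $\|x\|\le R\rho$ and $f(x)\le2\rho^4$, then $x\in\Omega(C)$.*

*Proof.* On $\Omega(R)$ we have $\|D^3f\|\le2\omega\sqrt K$, which gives the first two bounds in (2). Since $0$ is a local minimizer, $D^3f(0)[s,s,s]=0$ for $s\in\ker H$. By polarization, $D^3f(0)$ vanishes on $(\ker H)^3$. Therefore
$$\|PE(x)P\|\le\omega\sqrt K\|Qx\|+K\|x\|^2/2\le C\rho^2 .$$
Integrating the Hessian from $0$ to $x$ gives (3). By (2),
$$\langle v,\nabla^2f(x)v\rangle\ge\tfrac12\omega^2\|Qv\|^2-C\omega\rho\|Pv\|\|Qv\|-C\rho^2\|Pv\|^2\ge-C\rho^2\|Pv\|^2 .$$
Since $\Omega(R)$ is convex, (4) follows. The last claim follows from the Taylor bound
$$f(x)\ge\tfrac12\omega^2\|Qx\|^2-\tfrac12\omega\sqrt K\|x\|^2\|Qx\|-\tfrac K{24}\|x\|^4 .\qquad∎$$

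Within an epoch put $g_k=\nabla f(x_k)$, $v_0=0$ and $v_k=x_k-x_{k-1}$. Split these into stiff and flat parts:
$$p_k=Qg_k,\quad u_k=Qv_k,\qquad q_k=Pg_k,\quad w_k=Pv_k .$$
Put $G=\|q_0\|$ and $a_k=\sum_{i=0}^{k-1}\beta^i$. Let $E_k$ be the average of $E$ over the segment $[x_{k-1},x_k]$, with $E_0=E(x_0)$. Then
$$v_{k+1}=\beta v_k-g_k,\qquad g_{k+1}=g_k+(H+E_{k+1})v_{k+1}. \tag{5}$$

Without convexity an accepted step may increase $f$. We first show that the total increase is small.

**Lemma 3.2.** *There is a set $\Omega=\Omega(C)$ with the following property. If $k\le1/\rho$ and $x_1,\dots,x_k$ are accepted, then $x_0,\dots,x_{k+1}\in\Omega$, $\|w_k\|\le C\delta\rho$, $f(x_k)\le2\rho^4$, and*
$$f(x_k)\le f(x_i)+C\delta\rho^4\qquad(0\le i\le k). \tag{6}$$

*Proof.* Let $R_0\ge2$ be an absolute constant. By Lemma 3.1, points with $\|x\|\le R_0\rho$ and $f(x)\le2\rho^4$ lie in some $\Omega(R_1)$. By (3), a step computed from points of $\Omega(R_1)$ lands in some $\Omega=\Omega(R_2)$ with $R_2>R_1$. We show by induction that the accepted points lie in $\Omega(R_1)$. We may therefore assume $x_0,\dots,x_k\in\Omega$.

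In a hot epoch, $w_{i+1}-w_i=\delta w_i-q_i$. Summing gives
$$w_k=\delta P(x_{k-1}-x_0)-\sum_{i<k}q_i ,$$
so $\|w_k\|\le C\delta\rho$. Next, $w_i$ is a convex combination of $w_{i+1}$ and $q_i/\delta$, with weights $1/\beta$ and $\delta/\beta$. Hence $\beta\|w_i\|^2\le\|w_{i+1}\|^2+\|q_i\|^2/\delta$. Summing again gives $\delta\sum_{i<k}\|w_i\|^2\le\|w_k\|^2+O(\rho^5)$, and so
$$\sum_{i\le k}\|w_i\|^2\le C\delta\rho^2 .$$
In a cold epoch both bounds hold because $\|w_i\|=O(\rho^3)$.

Every accepted step has $\langle g_i,v_i\rangle\le0$. This includes the untested first step, since $\|H+E_1\|\le1$. Now (4) gives (6), and $f(x_k)\le2\rho^4$ if $c$ is small. The growth inequality then yields
$$\|x_k\|\le R_0\rho. \tag{7}$$
Thus $x_k\in\Omega(R_1)$. ∎

The growth rate of the stiff part is captured by the quadratic form
$$V(u,p)=\|p\|^2+\beta\|u\|_H^2+\langle u,((1-\beta)I-H)p\rangle ,$$
defined for $u,p$ in the range of $H$. The next identity reflects the known conformal symplectic structure of the heavy-ball map [5].

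**Lemma 3.3.** *We have $\frac12(\|p\|^2+\|u\|_H^2)\le V(u,p)\le2(\|p\|^2+\|u\|_H^2)$. If $u^+=\beta u-p$ and $p^+=p+Hu^+$, then*
$$V(u^+,p^+)=\beta V(u,p)\ge0.74\,(\|p\|^2+\|u^+\|_H^2). \tag{8}$$

*Proof.* Expanding in an eigenbasis of $H$ shows that both $V(u^+,p^+)$ and $\beta V(u,p)$ equal
$$\|p\|^2+\|u^+\|_H^2+\langle u^+,((1-\beta)I+H)p\rangle .$$
All the inequalities follow from $\delta\le1/100$ and
$$|\langle u,((1-\beta)I\pm H)p\rangle|\le(\delta/\omega+\tfrac12)\|u\|_H\|p\|\le0.26\,(\|u\|_H^2+\|p\|^2).\qquad∎$$

By the *linear model* we mean (5) with every $E_k$ replaced by zero and with the same $g_0$. In this model
$$q_k=q_0,\qquad w_k=-a_kq_0,\qquad V(u_k,p_k)=\beta^k\|p_0\|^2 .$$
By (2), for $k\le\lceil1/\delta\rceil+1$ the true $(v_k,g_k)$ differs from its model value by $O(\rho)\|g_0\|$.

Let $m=\lceil1/(10\delta)\rceil$, so that $1.1\le(1+\delta)^m\le1.12$. Call an epoch *short* if it is cold, or if it is hot and $T<m$.

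**Lemma 3.4.** *In a short epoch,*
$$\|p_T\|^2\le0.8\|p_0\|^2+O(\rho)G^2,\qquad f(x_T)\le\rho^4+O(\rho^8),\qquad\|x_T-x_0\|=O(\rho^2).$$
*If it is ended by the restart test, then $\|p_T\|^2\le0.8\|p_0\|^2$ and $G^2\le2\|p_0\|^2$.*

*Proof.* Each of the $O(1)$ steps has $\|v_k\|=O(\rho^2)$ and $\|w_k\|=O(\rho^3)$. With (4), this gives the second and third claims. By (5),
$$\langle g_{T+1},v_{T+1}\rangle=\beta\langle g_T,v_T\rangle-\|g_T\|^2+\langle v_{T+1},(H+E_{T+1})v_{T+1}\rangle .$$
If the test ends the epoch, the left side is positive and $\langle g_T,v_T\rangle\le0$. Hence
$$\|u_{T+1}\|_H^2\ge\|p_T\|^2+G^2-O(\rho)\|g_0\|^2 .$$
Applying (8) to the linear model, we get
$$1.48\|p_T\|^2+0.74\,G^2\le1.12\|p_0\|^2+O(\rho)(\|p_0\|^2+G^2).$$
This proves the last sentence of the lemma.

Otherwise the epoch is cold and $T=\lceil1/\delta\rceil$. Then $\beta^T\le1/e$, so $\|p_T\|^2\le(2/e)\|p_0\|^2+O(\rho)\|g_0\|^2$. ∎

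The next lemma says that an epoch can survive only if the flat part of its initial gradient is not too small.

**Lemma 3.5.** *If $\delta\le c\,\omega^3$, then a hot epoch with $T\ge m$ has $\|p_0\|^2\le500\,G^2/\omega^2$.*

*Proof.* Let $N=\lceil12/\omega^2\rceil$, which is at most $m$ for small $c$. We compute in the linear model and omit errors $O(\rho)\|g_0\|^2$. Put $\sigma_k=\langle p_k,u_k\rangle$. Acceptance gives $\sigma_k\le a_kG^2\le2NG^2$ for $k\le N$. The model satisfies
$$\|u_k\|_H^2=2\sigma_k+\langle p_{k-1},H^{-1}p_{k-1}\rangle-\langle p_k,H^{-1}p_k\rangle,$$
$$\|p_k\|^2=\|u_{k+1}\|_H^2+\beta\sigma_k-\sigma_{k+1}.$$
Also $|\sigma_N|\le V(u_N,p_N)/\omega\le\|p_0\|^2/\omega^2$. Summing the two identities gives
$$\sum_{k=1}^N\|u_k\|_H^2\le\frac{\|p_0\|^2}{\omega^2}+4N^2G^2,\qquad\sum_{k=0}^{N-1}\|p_k\|^2\le\frac{2\|p_0\|^2}{\omega^2}+5N^2G^2 .$$
By Lemma 3.3, $\|p_k\|^2+\|u_k\|_H^2\ge\|p_0\|^2/2$ for every $k$. Hence
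$$N\|p_0\|^2/2\le3\|p_0\|^2/\omega^2+9N^2G^2,$$
and so $\|p_0\|^2\le36NG^2\le441\,G^2/\omega^2$. The omitted errors are absorbed by replacing $441$ with $500$. ∎

The main estimate follows a surviving epoch well beyond the range of the linear model.

**Lemma 3.6.** *There is $\eta\in(0,1)$, depending only on $K$, such that the following holds for small $c$. Suppose that a hot epoch has $T\ge\ell\ge1$ and*
$$\|p_0\|^2\le\eta\,\omega\,G^2a_\ell\beta^{-\ell}. \tag{9}$$
*Then $T\le C\delta^{-1}\log(1/\rho)$ and $f(x_T)\le(1-\eta/7)\rho^4$.*

*Proof.* In this proof $C$ does not depend on $\eta$. We choose $\eta$ first and $c$ afterwards.

*Step 1: the scales.* The sequence $a_k\beta^{-k}=(1-\beta^{-k})/\delta$, for $k\ge1$, increases from $1/\beta$ to $1/\delta$. So (9) and (3) give $\|p_0\|=O(G)=O(\rho^3)$. At the point $x_0-H^{-1}p_0$, the gradient is $q_0+O(\rho^4)$ and the function value is $\rho^4+O(\rho^6)$. The gradient inequality at that point, together with (3), gives
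$$\rho^3/2\le G\le C\rho^3. \tag{10}$$

Put $d_k=Ga_k/\delta$, and let $k_*$ be the first index with $d_k\ge\eta\rho$. We have $a_{k+1}=\beta a_k+1$ and $\beta^k=1+\delta^2d_k/G$. Therefore
$$k_*\le C\delta^{-1}\log(1/\rho),\qquad d_k\le2\eta\rho,\qquad\beta^k\le3\eta\delta^2\rho/G\qquad(k\le k_*). \tag{11}$$

We prove by induction on $1\le k\le k_*$ that $x_k$ is accepted and $\|q_k-q_0\|\le G/4$. Assume this for all smaller indices. Then $x_0,\dots,x_k\in\Omega$. Since $w_i=-\sum_{j<i}\beta^{i-1-j}q_j$ and $\sum_{i\le k}a_i=(\beta a_k-k)/\delta$, we have, for $i\le k$,
$$\|w_i+a_iq_0\|\le a_iG/4,\qquad\|w_i\|\le2\delta d_i,\qquad\|P(x_k-x_0)\|\le2d_k. \tag{12}$$

*Step 2: the stiff part.* The valley may be curved, so we use a corrected stiff velocity. Put $\tilde u_0=0$ and
$$\tilde u_i=H^{-1}(p_i-p_{i-1})=u_i+H^{-1}QE_iv_i,\qquad V_i=V(\tilde u_i,p_i).$$
By (3), $\sqrt{V_i}=O(\rho^2)$. By (2), $\|u_i-\tilde u_i\|\le C\rho(\|u_i\|+\|w_i\|)/\omega$, so
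$$\|u_i\|\le C(\sqrt{V_i}+\rho\|w_i\|)/\omega. \tag{13}$$
Equation (5) becomes
$$\tilde u_{i+1}=\beta\tilde u_i-p_i+H^{-1}Qe_i,\qquad p_{i+1}=p_i+H\tilde u_{i+1},$$
where $e_i=(E_{i+1}-E_i)v_{i+1}-E_ig_i$. Using (2), (5) and $\|g_i\|=O(\rho^2)$, we find
$$\|e_i\|\le C\omega(\|u_i\|^2+\|w_i\|^2+\rho\|g_i\|).$$

The function $\sqrt V$ is a norm, and the perturbation $(H^{-1}Qe_i,Qe_i)$ has norm at most $C\|e_i\|/\omega$. Thus (8), (12) and (13) give
$$\sqrt{V_{i+1}}\le(\sqrt\beta+O(\rho))\sqrt{V_i}+C\delta^2d_i^2+C\rho G\qquad(i<k).$$
We sum this recursion using $(1+O(\rho))^{k_*}\le2$ and $d_i\le\beta^{i-k}d_k$. The result is
$$\sqrt{V_k}\le2\beta^{k/2}(\|p_0\|+O(\rho)G)+C\delta d_k^2 .$$
By (9),
$$V_k\le C\eta\,\omega\,G^2a_\ell\beta^{k-\ell}+C\delta^2d_k^4. \tag{14}$$
Now (10), (11), $a_\ell\beta^{-\ell}\le1/\delta$ and $\delta\le\omega$ imply
$$\|p_k\|\le C\eta\,\omega\rho^2. \tag{15}$$

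*Step 3: closing the induction.* Let $\Delta=x_k-x_0$. By (2),
$$\omega^2\|Q\Delta\|\le\|p_k-p_0\|+C\omega\rho\|\Delta\| .$$
With (12) and (15) this gives
$$\|P\Delta\|\le4\eta\rho,\qquad\|Q\Delta\|\le C\eta\rho^2/\omega. \tag{16}$$
Therefore, for small $\eta$,
$$\|q_k-q_0\|\le C\rho^2\|P\Delta\|+C\omega\rho\|Q\Delta\|\le C\eta\rho^3\le G/4 .$$
Together with (12), this gives
$$\langle q_k,w_i\rangle\le-\tfrac7{16}a_iG^2\qquad(i\le k). \tag{17}$$

If $k\le\ell$, then $x_k$ is accepted by assumption. If $k>\ell$, then $a_\ell\beta^{k-\ell}\le a_k$. Also $\delta^2d_k^4/\omega\le Ga_kd_k^3$. So (13)–(15) give
$$|\langle p_k,u_k\rangle|\le C(V_k+\rho\|p_k\|\|w_k\|)/\omega\le C\eta\,a_kG^2 .$$
By (17), $\langle g_k,v_k\rangle<0$ for small $\eta$. Hence $x_k$ is accepted, and the induction is complete.

*Step 4: the decrease.* At $k=k_*$, summing (17) gives
$$\langle q_k,P\Delta\rangle\le-\tfrac7{16}G(\beta d_k-kG/\delta)\le-\eta\rho^4/5 .$$
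By (4), (15) and (16), for small $\eta$,
$$f(x_{k_*})\le(1-\eta/5+C\eta^2)\rho^4\le(1-\eta/6)\rho^4 .$$

We have $\|w_{k_*}\|\ge\frac34\delta\eta\rho$. From then on, as long as Lemma 3.2 applies,
$$\|w_{k+1}\|\ge\beta\|w_k\|-C\rho^3\ge(1+\delta/2)\|w_k\| .$$
That lemma bounds $\|w_k\|$ by $C\delta\rho$. So the epoch ends within $C\delta^{-1}\log(C/\eta)$ further steps, well before step $1/\rho$. Finally, (6) gives $f(x_T)\le(1-\eta/6+C\delta)\rho^4$, which proves the claim for small $c$. ∎

We call an epoch *long* if Lemma 3.6 applies to it. The main theorem is stated in the original units.

**Theorem 3.7.** *There are $c,C>0$, depending only on $K$, with the following property. Let $0<\delta\le c\kappa^{-3/2}$ and run MAGR with $\beta=1+\delta$ on $f\in\mathcal F(\lambda,L,\nu,M,r)$. There is $\varepsilon_0>0$, depending only on $\delta$ and the parameters of the class, such that if $x^{(0)}\in B$ and $f(x^{(0)})-f^*\le\varepsilon_0$, then for $0<\varepsilon\le\varepsilon_0$,*
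$$f(x^{(N)})-f^*\le\varepsilon\qquad\text{for all }N\ge C\delta^{-1}\log^2(1/\varepsilon). \tag{18}$$

*Proof.* We have $a_m\beta^{-m}\ge1/(11\delta)$. So for small $c$, Lemma 3.5 gives (9) with $\ell=m$ whenever $T\ge m$. Every epoch is therefore either long, or short with
$$\|p_T\|^2\le0.9\|p_0\|^2,\qquad\|g_0\|=O(\|p_0\|). \tag{19}$$
The rest of the proof uses only this alternative. If an epoch starts at the minimizer, the iterates stay there.

Group the epochs into phases. A phase that starts at function value $\bar\rho^4$ ends as soon as a long epoch is completed, or an epoch ends with $f\le\bar\rho^4/2$. Each epoch in the phase satisfies (1) by the growth inequality, and has $\|g_0\|\ge\bar\rho^3/2$ by the gradient inequality.

At the start of the phase the stiff gradient is $O(\bar\rho^2)$. By (19) it shrinks geometrically through the short epochs, and another short epoch is possible only while it is at least a fixed multiple of $\bar\rho^3$. So the phase has at most $C\log(1/\bar\rho)$ short epochs. By Lemma 3.4 they raise $f$ by a total factor of at most $1+o(1)$, so the lemmas remain applicable.

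A phase thus takes at most $C\delta^{-1}\log(1/\bar\rho)$ iterations. It keeps $f\le3\bar\rho^4$ and ends with $f\le(1-\eta/8)\bar\rho^4$. After at most $C\log(1/\varepsilon)$ phases, each of length at most $C\delta^{-1}\log(1/\varepsilon)$, we have $3\bar\rho^4\le\varepsilon$. Returning to the original units changes $\log(1/\varepsilon)$ by an additive constant, which is absorbed by decreasing $\varepsilon_0$. ∎

**Corollary 3.8.** *If $f$ is also convex with $L$-Lipschitz gradient, then (18) holds from every initial point, for all sufficiently small $\varepsilon$.*

*Proof.* By convexity no accepted step increases $f$, and the sublevel sets are bounded. Within a hot epoch, $\langle g_k,v_k\rangle\le0$ gives $\|v_{k+1}\|\ge\beta\|v_k\|$, as in [7, (7)]. So every epoch with $g_0\ne0$ ends. Its first step lowers $f$ by at least $\alpha\|g_0\|^2/2$. Hence the gradients at the starts of the epochs tend to zero, and some epoch starts in the region covered by Theorem 3.7. ∎

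## 4. Switched momentum.

The restriction $\delta\le c\kappa^{-3/2}$ was needed only to deduce (9) from the survival of an epoch. We can instead check (9) directly, because the first step of an epoch changes the gradient by approximately $-\alpha Hg_0$. This costs at most one more gradient per epoch.

**Algorithm 2** MAGR with switched momentum

```
Run Algorithm 1, choosing β after the first step of each epoch:
  if ‖∇f(x_1) − ∇f(x_0)‖ ≤ δ³‖∇f(x_0)‖ then
    β = 1 + δ
  else
    β = 1 − δ, and end the epoch after at most ⌈1/δ⌉ steps
```

**Theorem 4.1.** *Theorem 3.7 and Corollary 3.8 hold for Algorithm 2 whenever $0<\delta\le c\kappa^{-1/2}$. In particular, $\delta=c\kappa^{-1/2}$ gives accuracy $\varepsilon$ with $C\sqrt\kappa\log^2(1/\varepsilon)$ gradients.*

*Proof.* In the normalization of Section 3, $g_1-g_0=-Hp_0+O(\rho)\|g_0\|$.

In a hot epoch, therefore, $\|p_0\|\le2\delta^3\omega^{-2}\|g_0\|$, which implies $\|p_0\|\le\delta G$. For small $c$ this gives (9) with $\ell=1$, so the epoch is long.

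In a cold epoch $\|g_0\|\le\delta^{-3}\|p_0\|$, so Lemma 3.4 gives (19). The proofs of Theorem 3.7 and Corollary 3.8 now apply unchanged. ∎

## 5. Non-isolated minimizers.

In overparameterized problems the minimizers form a set $S$. Momentum larger than one might then carry the iterates far along $S$. We show that this does not happen under the growth and rank assumptions of [4].

**Theorem 5.1.** *Let $f$ be $C^4$ near a point $\bar x$ of its set of minimizers $S$. Suppose that, near $\bar x$, $f(x)-f^*\ge\nu\operatorname{dist}(x,S)^4$ and $\nabla^2f$ has constant rank on $S$. Choose $\lambda$, $L$ and $M\ge\nu$ so that (A1) and (A2) hold at all points of $S$ near $\bar x$. Then the bounds of Theorems 3.7 and 4.1 hold for all initial points sufficiently near $\bar x$ and all small $\varepsilon$, and the iterates converge to a point of $S$.*

*Proof.* Constant rank makes a uniform choice of $\lambda$ possible. Normalize as in Section 3, with the origin at any point of $S$ near $\bar x$. Here $o(\cdot)$ may also depend on the modulus of continuity of $D^4f$, and it is uniform in the choice of origin. Lemma 3.1 used (A3) only to know that the origin is a minimizer. It remains to supply the gradient inequality, (1) and (7).

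Write $s=Px$ and $y=Qx$, and put
$$F(x)=\tfrac12\langle y,Hy\rangle+\tfrac12D^3f(0)[s,s,y]+\tfrac1{24}D^4f(0)[s,s,s,s].$$
This is the limit of $t^{-4}f(ts+t^2y)$ as $t\to0$, so $F\ge0$. On $\Omega$, Taylor's theorem gives
$$f=F+o(\rho^4),\qquad P\nabla f=P\nabla F+o(\rho^3),\qquad Q\nabla f=Q\nabla F+o(\rho^2). \tag{20}$$

*The gradient inequality.* Let $f(x)=\rho^4$ and put the origin at a nearest minimizer. Then $\|x\|\le\rho$ and $x\in\Omega$. Since $\langle\nabla F,s+2y\rangle=4F$, (20) gives $2\rho\|\nabla f(x)\|\ge(4-o(1))\rho^4$. Hence $\|\nabla f(x)\|\ge\rho^3$.

*Condition (1).* At the start of each phase, put the origin at a nearest minimizer and keep it there for that phase. By Lemma 3.4 the short epochs move the iterate by $o(\bar\rho)$ in total. So every epoch of the phase satisfies (1).

*Condition (7).* At this point in the proof of Lemma 3.2 we know that $x_i\in\Omega$ and $f(x_i)\le2\rho^4$ for $i\le k\le1/\rho$. Take $R_0\ge4$. If $k\le\lceil1/\delta\rceil$, then $\|x_k-x_0\|=O(\rho^2)$ and (7) holds.

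Otherwise the epoch is hot and has survived $m$ steps. Lemma 3.5, or the switch in Algorithm 2, gives $\|p_0\|=O(G)$, and hence (10). These arguments involve only the first $m$ steps.

The function $\Phi(s)=\min_yF(s+y)$ is a nonnegative polynomial of degree at most four. By (20), $Qx_0$ is within $o(\rho^2)$ of the minimizing $y$ for $s=Px_0$. It follows that $\nabla\Phi(Px_0)=q_0+o(\rho^3)$. Thus the polynomial $\phi(\tau)=\Phi(Px_0-\tau q_0/G)$ has $|\phi'(0)|\ge\rho^3/3$.

We have $\|q_j-q_0\|=O(\rho^4)$ for each fixed $j$, and $\|q_j-q_0\|\le C\rho^3$ for all $j\le k$. Therefore $\sum_{j\le k}\beta^{-j}\|q_j-q_0\|=o(\rho^3)$. This gives $w_i=-a_i(q_0+o(\rho^3))$ uniformly in $i\le k$. Since $x_i\in\Omega$,
$$Px_i=Px_0-\tau_iq_0/G+o(\rho),\qquad\text{where }\tau_i=G\sum_{j\le i}a_j .$$
Consequently $0\le\phi(\tau_i)\le3\rho^4$. Also $\tau_{i+1}-\tau_i=\delta\tau_i+O(\rho^2)$.

Suppose that (7) fails. Then $\tau_k\ge(R_0-3)\rho$, and consecutive $\tau_i$ differ by at most $\tau_k/50$. Choose five of them that are pairwise at least $\tau_k/5$ apart. Lagrange interpolation gives $|\phi'(0)|\le A\rho^4/\tau_k$, with $A$ an absolute constant. This is a contradiction for $R_0=4+3A$.

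Finally, a phase moves the iterate by at most $C\bar\rho$, and $\bar\rho$ decreases geometrically. So the iterates stay near $\bar x$ and converge to a minimizer. ∎

## 6. A lower bound for first-order methods.

In the upper bound, each reduction of the error by a constant factor costs $\sqrt\kappa\log(1/\varepsilon)$ gradients. We now construct a convex function on which every deterministic method pays this price. We use the resisting oracle of [8], the tridiagonal quadratic of [9], and the notion of a zero chain from [2]. A function is a *zero chain* if, whenever $x$ is supported on the first $k$ coordinates, its gradient is supported on the first $k+1$.

The construction has two parts. The first has one flat coordinate for each scale. The second inserts a long chain of stiff coordinates between consecutive scales. The notation of this section is independent of Sections 3–5.

Let $J\ge2$ and $\rho_j=4^{-j}\rho_0$. For $s\in\mathbb R^J$, with the convention $s_0=\rho_0$, define
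$$\Theta_j(s)=\sum_{i=1}^j(s_i-s_{i-1}/4)^2+\sum_{i=j+1}^Js_i^2\qquad(0\le j\le J).$$
Fix smooth, convex, nondecreasing functions $\psi,\hat\psi$ on $[0,\infty)$ such that
$$\psi(t)=0,\quad\hat\psi(t)=t^2\quad(t\le\tfrac14),\qquad\psi'(t)=\hat\psi'(t)=1\quad(t\ge\tfrac12).$$
Put $\psi_0=\psi^2$, $\psi_j=\psi$ for $0<j<J$, and $\psi_J=\hat\psi$. Define
$$h(s)=\sum_{j=0}^J\rho_j^4\,\psi_j\big(\Theta_j(s)/\rho_j^2\big),\qquad s^*=(\rho_1,\dots,\rho_J).$$

**Lemma 6.1.** *The function $h$ is smooth and convex, and its derivatives of order at most three vanish at $s^*$. There are absolute constants $\nu_1,M_0>0$ such that $h(s)\ge\nu_1\|s-s^*\|^4$ and $\|D^4h\|\le M_0$ everywhere. If $j\ge2$ and $s_j=\dots=s_J=0$, then*
$$\partial_jh(s)=-\mu_js_{j-1},\qquad\text{where }\mu_j=\tfrac12\sum_{l=j}^J\rho_l^2. \tag{21}$$

*Proof.* Each term is a convex nondecreasing function of a convex quadratic. Let $c_j=(\rho_1,\dots,\rho_j,0,\dots,0)$. Then $\Theta_j(s)=\|A_j(s-c_j)\|^2$ for a matrix with $\|A_j-I\|\le1/4$. Also $\Theta_j(s^*)=\|s^*-c_j\|^2\le\rho_j^2/15$. So $h=\Theta_J^2$ near $s^*$, and this function vanishes to fourth order there.

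Write $\xi=\|s-s^*\|$. If $\xi\ge2\rho_j$, then $\Theta_j\ge\xi^2/4\ge\rho_j^2$. Both $\psi(t)$ and $\hat\psi(t)$ are at least $t/2$ for $t\ge1$. The growth bound now follows in three cases.

- If $\xi\ge2\rho_0$, the term $j=0$ is at least $\xi^4/64$.
- If $2\rho_j\le\xi<8\rho_j$ for some $1\le j\le J$, the $j$th term is at least $\rho_j^4/2\ge\xi^4/8192$.
- If $\xi<2\rho_J$, then $\frac9{16}\xi^2\le\Theta_J\le7\rho_J^2$. Since $\hat\psi(t)/t^2$ has a positive lower bound on $(0,7]$, the last term suffices.

The function $z\mapsto\psi_j(\|z\|^2)$ is a polynomial of degree at most four outside the unit ball. Its fourth derivative is therefore bounded, independently of the dimension. By scaling, each term of $h$ has fourth derivative bounded by an absolute constant. For $0<j<J$ this derivative vanishes unless $\frac14\le\Theta_j/\rho_j^2\le\frac12$. That condition forces $0.14\le\xi/\rho_j\le1.21$, which holds for at most two indices $j$. This proves the bound on $D^4h$.

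Finally, let $s_j=\dots=s_J=0$. For $l<j$ we have $\partial_j\Theta_l=2s_j=0$. For $l\ge j$ we have $\partial_j\Theta_l=-s_{j-1}/2$. In that case also $\|s-c_l\|\ge\rho_l$, so $\Theta_l\ge\frac9{16}\rho_l^2$ and $\psi_l'=1$. Summing over $l$ gives (21). ∎

By (21), the force that moves $s_j$ away from zero is weak and exactly linear. A convex quadratic can therefore cancel it and transmit it through other coordinates instead.

Assume $\kappa\ge4$, and let $\rho_0$ be small in terms of $\lambda$ and $L$. Put
$$\ell=\Big\lfloor\frac{\sqrt\kappa}4\log\frac1{\rho_0}\Big\rfloor,\qquad W=\lambda I+\frac L{16}\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{\ell\times\ell}.$$
The eigenvalues of $W$ lie in $[\lambda,L/2]$. Define $\theta>0$ by $\cosh\theta=1+8/\kappa$, so that $\theta\le4/\sqrt\kappa$. By Cramer's rule,
$$\gamma:=(W^{-1})_{1\ell}=\frac{16}L\,\frac{\sinh\theta}{\sinh((\ell+1)\theta)}\ge\frac{16}L(1-e^{-2\theta})\rho_0. \tag{22}$$
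Let $b_j=\sqrt{\mu_j/\gamma}$. For $y^2,\dots,y^J\in\mathbb R^\ell$, define
$$f(s,y)=h(s)+\frac12\sum_{j=2}^J\langle z^j,Wz^j\rangle,\qquad z^j=y^j-b_jW^{-1}(s_{j-1}e_1+s_je_\ell),$$
where $e_1,e_\ell$ are standard basis vectors. Order the $d=(J-1)(\ell+1)+1$ coordinates as
$$s_1,\ y^2_1,\dots,y^2_\ell,\ s_2,\ y^3_1,\dots,y^J_\ell,\ s_J .$$

**Lemma 6.2.** *The function $f$ is a convex zero chain with minimum value zero. It belongs to $\mathcal F(\lambda,L,\nu_2,M_0,\sqrt\lambda)$ for an absolute constant $\nu_2>0$.*

*Proof.* Write $z=y-Ys$. Since $\mu_j\le\rho_0^2$, (22) shows that $\max_jb_j\to0$ as $\rho_0\to0$. So we may assume $\|Y\|\le\sqrt2\max_jb_j/\lambda\le1$. The function $f$ is convex, its minimizer is $x^*=(s^*,Ys^*)$, and (A2) follows from Lemma 6.1.

Let $\mathbf W$ be block diagonal with blocks $W$. The nonzero eigenvalues of $\nabla^2f(x^*)$ are those of $\mathbf W^{1/2}(I+YY^T)\mathbf W^{1/2}$, and they lie in $[\lambda,L]$. This is (A1).

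We have $\|x-x^*\|^2\le3\|s-s^*\|^2+2\|z\|^2$. If $\|x-x^*\|^2\le\lambda$, then $\|z\|^2\le2\lambda$, and so $f\ge\nu_1\|s-s^*\|^4+\|z\|^4/4$. With convexity, this gives (A3).

The $j$th quadratic term of $f$ expands as
$$\tfrac12\langle y^j,Wy^j\rangle-b_j(s_{j-1}y^j_1+s_jy^j_\ell)+\tfrac12b_j^2\big((W^{-1})_{11}s_{j-1}^2+(W^{-1})_{\ell\ell}s_j^2\big)+\mu_js_{j-1}s_j .$$
Consider a coordinate that is zero, together with its predecessor and all its successors. If it is a $y$ coordinate, the partial derivative of $f$ in it is zero because $W$ is tridiagonal. If it is $s_j$, the partial derivative is $\partial_jh+\mu_js_{j-1}$, which is zero by (21). Hence $f$ is a zero chain. ∎

A deterministic first-order method chooses each point $x^{(k)}$ as an arbitrary function of the values and gradients at $x^{(0)},\dots,x^{(k-1)}$. It may know the parameters of the class and the minimum value.

**Theorem 6.3.** *There are absolute constants $\nu_0,M_0>0$ with the following property. Let $L\ge4\lambda$, and let $\varepsilon$ be sufficiently small in terms of $\lambda$ and $L$. For every deterministic first-order method started at $x^{(0)}=0$, there is a convex $C^\infty$ function $f\in\mathcal F(\lambda,L,\nu_0,M_0,\sqrt\lambda)$, with $f^*=0$, $\|x^*\|\le\varepsilon^{1/8}$ and $f(0)\le M_0\sqrt\varepsilon$, such that*
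$$f(x^{(k)})>\varepsilon\qquad\text{for all }k\le\tfrac1{400}\sqrt\kappa\,\log^2(1/\varepsilon).$$
*Consequently the worst-case gradient complexity of local minimization on this class is $\Theta(\sqrt\kappa\log^2(1/\varepsilon))$ as $\varepsilon\to0$, and Algorithm 2 attains it.*

*Proof.* Take $\rho_0=\varepsilon^{1/8}$ and $J=\lfloor\frac1{12}\log(1/\varepsilon)\rfloor$ in the construction above. For small $\varepsilon$,
$$d-1\ge\tfrac1{400}\sqrt\kappa\log^2(1/\varepsilon),\qquad\rho_J^4\ge\varepsilon^{0.97}.$$
At any point with $s_J=0$ we have $f\ge\rho_J^4\hat\psi(9/16)\ge\rho_J^4/16>\varepsilon$. Also $\|x^*\|\le\rho_0$ and $f(0)=h(0)\le M_0\rho_0^4$.

For a $2d\times d$ matrix $U$ with orthonormal columns $U_1,\dots,U_d$, put
$$f_U(x)=f(U^Tx)+\tfrac\lambda2\|x-UU^Tx\|^2 .$$
This function is convex and belongs to the stated class, for an absolute constant $\nu_0\le\nu_2$.

We choose the columns while the method runs. When it produces $x^{(k)}$ with $k<d$, choose $U_{k+1}$ orthogonal to $x^{(0)},\dots,x^{(k)}$ and to the earlier columns. There is room for this in dimension $2d$. All later columns will also be orthogonal to $x^{(k)}$, so $U^Tx^{(k)}$ is supported on the first $k$ coordinates.

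By Lemma 6.2, the value and gradient of $f_U$ at $x^{(k)}$ depend only on $U_1,\dots,U_{k+1}$. The answers given to the method are therefore consistent with the final $U$. For every $k\le d-1$, the last coordinate of $U^Tx^{(k)}$ is zero, and so $f_U(x^{(k)})>\varepsilon$. The matching upper bound is Theorem 4.1. ∎

## 7. Conclusions.

At a minimum with fourth-order growth, the behavior of MAGR changes abruptly at $\beta=1$. Up to that value its worst-case cost is at least a power of $1/\varepsilon$. Just above it the cost is $O(\log^2(1/\varepsilon))$, because the restart test separates epochs that damp the stiff directions from epochs that travel along the flat ones. With one extra comparison per epoch, the method is optimal among deterministic first-order methods.

This optimality is a worst-case statement about the class of Definition 2.1. The hard functions have dimension of order $\sqrt\kappa\log^2(1/\varepsilon)$, and their fifth derivatives are not uniformly bounded. Theorem 6.3 therefore does not exclude faster methods in fixed dimension or under stronger smoothness bounds. On the algorithmic side, $\delta$ must be below a threshold that depends on $\kappa$ and $K$, and we have not optimized the dependence on $K$. We also do not know whether a single constant momentum can achieve the factor $\sqrt\kappa$ in place of $\kappa^{3/2}$.
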